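# The Rate Cost of Source-Independent Distortion with Limited Shared Dither

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate needed to encode a source with mean squared error $D$ when the distortion must be exactly independent of the source, its law is otherwise free, and dither is shared at a limited rate. Variable-length coding and private randomness are allowed. For stationary Gaussian sources with bounded spectrum and no shared dither, we find this rate for all $D$ up to eight times the minimum of the spectrum. For white Gaussian sources we find it at every dither rate, for all $D$ up to the source variance.

Without shared dither, the loss with respect to Shannon's rate-distortion function tends to exactly $3/2$ bit/sample as $D\to0$, for every stationary ergodic source with finite variance and finite differential entropy rate. The largest loss, over all $D$ and all stationary ergodic sources of finite variance, is $\frac12\log_2(5+4\sqrt2)\approx1.707$ bit/sample. We determine both constants at every dither rate. Finally, for many parallel sources, a causal coder with memoryless entropy coding and no shared dither comes asymptotically within $3/2$ bit/sample of the Gaussian rate-distortion function for source-uncorrelated distortions.

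## I. Introduction

Let $X$ be a zero-mean stationary Gaussian source with power spectral density (PSD) $S(\omega)$. If the distortion $Z=Y-X$ has to be uncorrelated with $X$, then Shannon's quadratic rate-distortion function (RDF) $R(D)$ is replaced by [1]

$$
R^\perp(D)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\frac{\sqrt{S+\mu}+\sqrt S}{\sqrt\mu}\,d\omega,\qquad
D=\frac1{4\pi}\int_{-\pi}^{\pi}\big(\sqrt{S^2+\mu S}-S\big)\,d\omega. \tag{1}
$$

Here $\mu>0$ is a parameter. Logarithms are natural, and rates are in nats unless bits are indicated.

Derpich, Østergaard and Quevedo [2] achieved $R^\perp(D)$ with subtractively dithered lattice quantizers. Their distortion is in fact *independent* of the source, so the coder acts exactly as an additive noise channel and can be placed inside a feedback loop. This relies on a resource that (1) does not count: for each block, the two ends share a fresh continuous random vector.

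Uncorrelated errors can be obtained without that resource [3]. Independence is harder. Non-subtractive dither can make finitely many moments of the error independent of the input, but not its law [4], [5]. The obstruction is that the output is discrete, and it disappears if the decoder may generate noise of its own. This leads to the question addressed here: what rate does exact independence require when little or no dither is shared?

An $n$-dimensional *coder* has a discrete seed $K$, independent of $X\in\mathbb R^n$ and known at both ends. The encoder draws an index $M$, in a countable set, from a law depending on $(X,K)$. The decoder draws $Y$ from a law depending on $(M,K)$. The *rate* is $H(M|K)/n$. We call the coder $(D,R_0)$-*admissible* if

$$
Z=Y-X\ \text{is independent of }X,\qquad \mathbb E\|Z\|^2\le nD,\qquad H(K)\le nR_0 .
$$

Let $R^{\rm ind}(D,R_0)$ be the upper limit, as $n\to\infty$, of the infimum of the rates of admissible coders for $n$ source samples.

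In this paper we prove that, for a Gaussian source with bounded PSD and $D\le 8\inf S$,

$$
R^{\rm ind}(D,0)=\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac4{t(\omega)}\Big)d\omega,\qquad
D=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)\,t(\omega)\big(t(\omega)+2\big)\,d\omega, \tag{2}
$$

where $t(\omega)>0$ solves $t(t+1)(t+4)=\theta/S(\omega)$ and $\theta$ is fixed by $D$. For a white source of variance $P$ and $D\le8P$, this reads

$$
R^{\rm ind}(D,0)=\frac12\log\frac{1+3\rho}{1-\rho},\qquad \rho=\sqrt{\frac P{P+D}}. \tag{3}
$$

For white sources and $D\le P$ we obtain the whole tradeoff with $R_0$. At larger distortions our formulas remain achievable, but we do not prove them optimal.

We also show that, at every distortion, the loss with respect to $R^\perp(D)$ is at most

$$
\Lambda(R_0)=\begin{cases}\frac32\log2-R_0, & R_0\le\log 2,\\[2pt] \frac12\log\big(1+(e^{R_0}-1)^{-2}\big), & R_0\ge\log2,\end{cases} \tag{4}
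$$

and that $\Lambda(R_0)$ is the exact high-resolution loss, for non-Gaussian sources as well. Thus $0$, $1$ and $2$ bits of dither per sample leave losses of $1.5$, $0.5$ and $0.076$ bit. We end by finding the worst-case loss with respect to $R(D)$ over stationary ergodic sources. As $R_0\to\infty$ it tends to the half bit of high-dimensional universal quantization [6], [7].

The closest earlier work concerns channel synthesis, where the law of the noise is prescribed. Cuff [8] found the tradeoff between rate and shared randomness for approximate synthesis. Exact synthesis was studied by Kumar, Li and El Gamal [9] and by Yu and Tan [10], [11], and the Gaussian case recently by Yu [12]. Without shared randomness, exact synthesis of the white Gaussian test channel costs $\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}$ [10], [12]. This is strictly more than (3), and corresponds to a high-resolution loss of $1.72$ bit. Hence Gaussian distortion, which is optimal in (1), is not optimal here.

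Our construction uses the truncated codebooks and mixture decomposition of [9]–[11] and the dyadic scheme of Li and El Gamal [13], with a different noise law. Our converse starts from the idea in [10], [11] of recoupling input and output given the index. The main new difficulty is that the noise law is arbitrary and may have memory, so that no explicit log-density is available.

## II. Background on Monotone Couplings

For $A\in\mathbb R^n$ with finite second moment and finite differential entropy, define

$$
\sigma_i(A)=\frac{e^{h(A_i|A_1,\dots,A_{i-1})}}{\sqrt{2\pi e}},\qquad
\tilde\sigma_i(A)=\frac{e^{h(A_i|A_{i+1},\dots,A_n)}}{\sqrt{2\pi e}} .
$$

Both families have geometric mean $\sigma(A)=e^{h(A)/n}/\sqrt{2\pi e}$. Both $\sigma_i(A)^2$ and $\tilde\sigma_i(A)^2$ are at most $\operatorname{Var}A_i$. We write $\sigma_i(A|U)$, and so on, when the entropies are further conditioned on $U$.

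Part (a) of the following lemma is the entropic form of Knothe's proof of the Brunn–Minkowski inequality [14]; see also [15]. Part (b) is related to the information-constrained transport inequality of [16], where one marginal is Gaussian. Gaussian representations are used in a similar way in [17].

**Lemma 1.** *Let $A,B\in\mathbb R^n$ have finite second moments and finite entropies.*

*(a) There is a coupling for which $A+B$ has a density and $\sigma_i(A+B)\ge\sigma_i(A)+\sigma_i(B)$ for all $i$.*

*(b) For any $r_1,\dots,r_n\in[0,1]$ there is a coupling with*

$$
I(A;B)\le-\tfrac12\sum_i\log(1-r_i^2),\qquad \operatorname{Cov}(A_i,B_i)\ge r_i\,\tilde\sigma_i(A)\,\sigma_i(B)\quad\text{for all }i.
$$

*Both statements also hold conditionally on a discrete variable $U$, with averaged conditional entropies, informations and covariances.*

*Proof.* If $G$ is a standard normal variable and $S$ is nondecreasing, then $S(G)$ has a density if and only if $S'>0$ a.e. In that case $h(S(G))=h(G)+\mathbb E\log S'(G)$.

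Using successive conditional quantiles, write $A_i=S_i(G_1,\dots,G_i)$ and $B_i=T_i(G_1,\dots,G_i)$, where $G\sim\mathcal N(0,I)$ and each map is strictly increasing in $G_i$. Then $\log\sigma_i(A)=\mathbb E\log\partial_iS_i$, and likewise for $B$. The maps $S_i+T_i$ have the same triangular form, so

$$
\log\sigma_i(A+B)=\mathbb E\log(\partial_iS_i+\partial_iT_i).
$$

Convexity of $(u,v)\mapsto\log(e^u+e^v)$ gives (a).

For (b), first let $n=1$, and let $G,G'$ be jointly standard normal with correlation $r$. Denote by $\varphi_\tau$ the bivariate normal density with correlation $\tau$. We have $\operatorname{Cov}(\mathbf 1_{G>u},\mathbf 1_{G'>v})=\int_0^r\varphi_\tau(u,v)\,d\tau$. Hoeffding's covariance identity, the bound $dS\ge S'du$ and Jensen's inequality give

$$
\operatorname{Cov}(S(G),T(G'))=\int_0^r\!\!\iint\varphi_\tau(u,v)\,dS(u)\,dT(v)\,d\tau\ \ge\ r\,e^{\mathbb E\log S'(G)+\mathbb E\log T'(G')}. \tag{5}
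$$

For general $n$, take independent pairs $(G_i,G_i')$ with correlations $r_i$, and generate the two vectors in *opposite* orders:

$$
A_i=\tilde S_i(G_i,\dots,G_n),\qquad B_i=T_i(G_1',\dots,G_i').
$$

Data processing gives the bound on $I(A;B)$. Now condition on $(G_j)_{j>i}$ and $(G'_j)_{j<i}$. The conditional means of $A_i$ and $B_i$ are independent, so they contribute no covariance. Applying (5) to the conditional covariance, and then Jensen's inequality, proves (b).

For the conditional statements, use these couplings for each value of $U$ and apply Jensen's inequality once more. ∎

## III. Achievability

We split the distortion into a part $d$ created by the encoder and a part $b$ created by the decoder. For an input power $P>0$ and $0<d<D$, put

$$
a=\frac{Pd}{P+d},\qquad b=D-d,\qquad \Delta=D+2\sqrt{ab},\qquad
R_1(d)=\frac12\log\frac Pa,\qquad R_2(d)=\frac12\log\frac{P\Delta}{ab}, \tag{6}
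$$

$$
\Phi(P/D,R_0)=\min_{0<d<D}\max\{R_1(d),\,R_2(d)-R_0\},\qquad \Phi(0,R_0)=0. \tag{7}
$$

As a function of $d$, the product $ab$ increases up to $d^\star=\sqrt{P^2+PD}-P$ and decreases afterwards. At $d^\star$ we have $\sqrt{ab}=d^\star$. Since $R_2>R_1$ and $R_2$ is decreasing in $ab$,

$$
\Phi(P/D,0)=R_2(d^\star)=\tfrac12\log(1+4P/d^\star),
$$

which is the right-hand side of (3). The function $\Phi(\cdot,R_0)$ is continuous and nondecreasing on $[0,\infty)$.

A direct minimization shows that

$$
\Lambda(R_0)=\min_{0<d<D}\max\Big\{\tfrac12\log\tfrac Dd,\ \log\Big(\sqrt{\tfrac Dd}+\sqrt{\tfrac D{D-d}}\Big)-R_0\Big\}. \tag{8}
$$

We have $R_1\le\frac12\log(1+P/D)+\frac12\log(D/d)$. Since $a\le d$, we also have $R_2-R_1\le\log(1+\sqrt{d/b})$. Therefore

$$
\Phi(s,R_0)\le\tfrac12\log(1+s)+\Lambda(R_0). \tag{9}
$$

The next theorem provides a substitute for the subtractively dithered lattice quantizer.

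**Theorem 1.** *Fix $D>0$, $R_0\ge0$ and $\varepsilon>0$. For all large $n$ there are a coder with $H(K)\le nR_0$ and a fixed prefix code for its index such that, for every input $x\in\mathbb R^n$:*

1. *the error $Y-x$ has zero mean, covariance $DI$, and a law that does not depend on $x$;*
2. *the expected code length is at most $n[\Phi(s,R_0)+\varepsilon(1+s)]$, where $s=\|x\|^2/(nD)$.*

*Proof.* Take $D=1$. Let $\gamma_v$ be the $\mathcal N(0,vI)$ density and let $\eta=1/n$. Constants $C$ do not depend on $n$, $x$ or the small parameter $\delta$ introduced below. A cube of *level* $j$ is a dyadic cube of side $2^{-j}$. Put $j_0=\lceil3\log_2n\rceil$. We first treat inputs with $s\le2s_{\max}$, where $s_{\max}\ge1$ is chosen at the end.

*Step 1: the noise law.* Choose a finite grid of powers $P\in(0,2s_{\max}]$, containing $2s_{\max}$, such that $\Phi(\cdot,R_0)$ varies by at most $\varepsilon/4$ on each interval into which the grid cuts $[0,2s_{\max}]$. For each $P$ take a minimizer $d$ in (7), with its $a$, $b$ and $\Delta\in(1,2]$. The error density will be

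$$
f=(1-\eta)\gamma_1+\eta\cdot(\text{average of }\gamma_\Delta\text{ over the grid}). \tag{10}
$$

Note that $\|\nabla\log f(z)\|\le\|z\|$.

The encoder begins by naming the smallest grid point $P\ge s$. Let $\bar x$ be $x$ with its coordinates rounded toward zero to multiples of $2^{-j_0}$. Then $\|\bar x\|^2\le nP$.

*Step 2: truncation.* Put $\lambda=d/(P+d)$. Let $\mathcal A(\bar x)$ be the set of $u$ satisfying

$$
\|u-\bar x\|^2\le n(d+\delta),\quad \|(1-\lambda)u-\bar x\|^2\le n(a+\delta),\quad \gamma_d(u-\bar x)\le e^{n(R_1+\delta)}\gamma_{P+d}(u).
$$

Let $\mathcal B(u)$ be the set of $y$ satisfying $\big|\|y-u\|^2-nb\big|\le n\delta$ and $\langle u,y-u\rangle\le n\delta$.

Since $(1-\lambda)^2d+\lambda^2P=a$, Gaussian concentration shows that $\mathcal A(\bar x)$ has probability exponentially close to one under $\gamma_d(\cdot-\bar x)$, uniformly in $\bar x$. The same holds for $\mathcal B(u)$ under $\gamma_b(\cdot-u)$, uniformly over $\|u\|^2\le Cn$. Only such $u$ will be used.

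For $u\in\mathcal A(\bar x)$ and $y\in\mathcal B(u)$, we expand the square and write $u-\bar x=((1-\lambda)u-\bar x)+\lambda u$ in the cross term. This gives

$$
\|y-\bar x\|^2\le n\Big(d+b+2\sqrt{(a+\delta)(b+\delta)}+4\delta\Big)\le n(\Delta+C\delta). \tag{11}
$$

Replace $\gamma_b(\cdot-u)\mathbf 1_{\mathcal B(u)}$ by its infimum on each level-$j_0$ cube, and normalize the result to a density $\psi_u$. These cubes have diameter at most $n^{-5/2}$. A cube containing a point that satisfies the conditions of $\mathcal B(u)$ with $\delta/2$ lies inside $\mathcal B(u)$, and $\log\gamma_b(\cdot-u)$ varies on it by $O(n^{-2})$. Hence the mass before normalization is at least $1-\eta$, and

$$
\psi_u\le(1-\eta)^{-1}\gamma_b(\cdot-u)\mathbf 1_{\mathcal B(u)}.
$$

Define $L(u)=\mathbf 1_{\mathcal A(\bar x)}(u)\,\gamma_d(u-\bar x)/\gamma_{P+d}(u)$. From (11) and $R_2-R_1=\frac12\log(\Delta/b)$,

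$$
L(u)\le e^{n(R_1+\delta)},\qquad L(u)\psi_u(y)\le e^{n(R_2+C\delta)}\gamma_\Delta(y-\bar x). \tag{12}
$$

For $u\sim\gamma_{P+d}$ we also have

$$
1-\eta\le\mathbb EL(u)\le1,\qquad \mathbb E\,L(u)\psi_u(y)\le(1-\eta)^{-1}\gamma_1(y-\bar x).
$$

*Step 3: the codebook.* Let $N_0=\lfloor e^{nR_0}\rfloor$ and $N_1=\lceil e^{n(\Phi(P,R_0)+\varepsilon/4)}\rceil$. Draw $u_{km}$, $k\le N_0$, $m\le N_1$, independently from $\gamma_{P+d}$.

If $\Sigma$ is a sum of independent variables in $[0,\tau]$, the Chernoff bound with parameter $\eta/\tau$ gives

$$
\Pr\{|\Sigma-\mathbb E\Sigma|>\eta\,\mathbb E\Sigma+\xi\}\le2e^{-\eta\xi/\tau}.
$$

Take $\delta$ small. By (12), each of the statements

$$
1-3\eta\le\frac1{N_1}\sum_mL(u_{km})\le1+2\eta, \tag{13}
$$

$$
\frac1{N_0N_1}\sum_{k,m}L(u_{km})\psi_{u_{km}}(y)\le\frac{1+\eta}{1-\eta}\gamma_1(y-\bar x)+\eta^2\gamma_\Delta(y-\bar x) \tag{14}
$$

then fails with probability at most $2\exp(-\eta^3e^{n\varepsilon/8})$. We require them for all $\bar x$, all $k$, and all centers $y$ of level-$j_0$ cubes. By (11), only centers with $\|y-\bar x\|^2\le3n$ matter. There are thus $e^{O(n\log n)}$ requirements, and some codebook meets them all. Fix one for each $P$.

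Let $K$ be uniform on $\{1,\dots,N_0\}$. Given $K=k$, the encoder sends $m$ with probability $(1-5\eta)L(u_{km})/N_1$, and the decoder draws $Y$ from $\psi_{u_{km}}$. By (13), the remaining probability lies in $[3\eta,8\eta]$. With that probability the encoder sends an escape symbol.

Averaged over $K$, the ordinary indices produce a subprobability density $g_x$ that is constant on level-$j_0$ cubes. At their centers, (14) gives

$$
g_x(y)\le(1-3\eta)\gamma_1(y-\bar x)+\eta^2\gamma_\Delta(y-\bar x)\le(1-\eta)f(y-\bar x).
$$

Where $g_x>0$, moving $y$ within its cube and replacing $\bar x$ by $x$ changes $\log f$ by $O(n^{-2})$. Hence $g_x(y)\le f(y-x)$ for every $y$.

*Step 4: exact completion.* The residual $g_x^{\rm res}=f(\cdot-x)-g_x$ is nonnegative. Its mass equals the escape probability averaged over $K$.

For $j\ge j_0$, let $g^{(j)}$ be the infimum of $g_x^{\rm res}$ on each level-$j$ cube. These functions increase to $g_x^{\rm res}$. The series

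$$
g^{(j_0)}+\sum_{j>j_0}\big(g^{(j)}-g^{(j-1)}\big)
$$

therefore expresses the residual as a countable mixture of uniform laws on dyadic cubes, as in [13]. After an escape, the encoder draws a cube from the normalized mixture and names it. The decoder draws $Y$ uniformly from that cube. The overall output density is now exactly $f(\cdot-x)$.

By the gradient bound on $\log f$, the levels above $j$ carry mass at most

$$
\int f(z)\big(\|z\|+\sqrt n2^{-j}\big)\sqrt n2^{-j}dz\le3n2^{-j}.
$$

A universal code for the integers names a level-$j$ cube containing $y$ with at most $Cn\big(j+\log(2+\|y\|^2/n)\big)$ nats. Applying Cauchy–Schwarz to the logarithmic term, the expected cost of escapes is at most

$$
Cn\big(\eta j_0+n2^{-j_0}+\sqrt\eta\,\big)=o(n).
$$

The expected length is therefore at most $n[\Phi(s,R_0)+\varepsilon/2+o(1)]$, uniformly in $x$.

*Step 5: normalization and large inputs.* The covariance of $f$ is $vI$ with $1\le v\le1+\eta$. Multiply the input by $\sqrt v$ and divide the output by $\sqrt v$. By continuity of $\Phi$, this proves the theorem for $s\le s_{\max}$.

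If $s>s_{\max}$, the encoder sends a flag and the nearest integer vector, using at most $C_0n\log(2+s)$ nats with $C_0$ absolute. It then applies the above coder to the remainder, whose power is at most $1/4$. The error law is unchanged. It suffices to choose $s_{\max}$ so that $C_0\log(2+s)+\Phi(1/4,0)\le\varepsilon s$ for $s>s_{\max}$. ∎

**Remark 1.** The law (10) is within $1/n$ of a white Gaussian law in total variation. Its small wide component covers the rare pairs $(x,y)$ for which the encoder's and decoder's errors are aligned, as in (11). This component is what lowers the rate below that of exact Gaussian synthesis.

## IV. The Rate-Distortion Function of Gaussian Sources

Put $U=(M,K)$, so that $X$ and $Y$ are independent given $U$. For an admissible coder of finite rate $R$,

$$
I(X;U)\le nR,\qquad H(U)\le n(R+R_0). \tag{15}
$$

### A. A Consequence of Exact Independence

**Lemma 2.** *Let $X$ be any vector with finite second moment and finite entropy, encoded by an admissible coder of finite rate. Then $Z$ has a density, and $h(X|U)$ and $h(Y|U)$ are finite. Suppose that $(U,X')$ is distributed as $(U,X)$, that $(U,Y')$ is distributed as $(U,Y)$, and that $Z'=Y'-X'$ has finite entropy. Then*

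$$
H(U)\ge h(X)-h(X|U)-h(Y|U)+h(Z'). \tag{16}
$$

*Proof.* Given $U=u$, the vector $X$ has a density and is independent of $Y$. Hence $Z$ has a density $f$. Since $Z$ is independent of $X$, the conditional density of $Y$ given $X=x$ is $f(y-x)$, and $h(Y)\ge h(X)$. Conditioning on $U$ lowers an entropy by at most $H(U)$, which gives the finiteness claims.

Let $\pi_u(x)=\Pr\{U=u|X=x\}$, set to zero where the density of $X$ vanishes. Each term of a mixture is bounded by the mixture, so

$$
\pi_u(x)f_{Y|u}(y)\le f(y-x)\quad\text{for a.e. }(x,y). \tag{17}
$$

The law of $(X',Y')$ may be singular, so the exceptional set needs attention. Average (17) over balls of radius $1/k$ around $x$ and around $y$. The right-hand side becomes $f_k(y-x)$ for a probability density $f_k$. Let $\bar f=\liminf_kf_k$, so that $\int\bar f\le1$ by Fatou's lemma. Then (17) holds with $\bar f$ whenever $x$ is a Lebesgue point of $\pi_u$ and $y$ is a Lebesgue point of $f_{Y|u}$. This is almost surely the case at $(U,X',Y')$.

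Gibbs' inequality now yields

$$
h(Z')\le-\mathbb E\log\big[\pi_U(X')f_{Y|U}(Y')\big]=H(U|X)+h(Y|U).
$$

Substituting $H(U|X)=H(U)-h(X)+h(X|U)$ gives (16). ∎

### B. Matching the Achievable Rate

Let $X\sim\mathcal N(0,I)$, and write

$$
\alpha_i=\sigma_i(X|U),\quad\tilde\alpha_i=\tilde\sigma_i(X|U),\quad\beta_i=\sigma_i(Y|U),
$$

$$
v_i=\mathbb E\operatorname{Var}(X_i|U),\quad w_i=\mathbb E\operatorname{Var}(Y_i|U),\quad D_i=\mathbb EZ_i^2 .
$$

Then $\alpha_i,\tilde\alpha_i\le\sqrt{v_i}$ and $\beta_i\le\sqrt{w_i}$, and $\prod\alpha_i=\prod\tilde\alpha_i$.

Let $m=\mathbb E[X|U]$ and $W=\mathbb E[Z|U]$. From $\mathbb EX_iZ_i=0$ we get $\mathbb E\,m_iW_i=v_i$, while $\mathbb E\,m_i^2=1-v_i$. Cauchy–Schwarz, followed by the maximization of $ab$ in Section III, gives

$$
D_i=\mathbb EW_i^2+v_i+w_i\ge\frac{v_i}{1-v_i}+w_i,\qquad \sqrt{v_iw_i}\le\sqrt{1+D_i}-1. \tag{18}
$$

Lemma 1(a) controls $h(Z'|U)$. To make (16) tight at finite resolution we must also bound $I(Z';U)$ from below. The next lemma does so by coupling a further copy of the source to $Z'$.

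**Lemma 3.** *For each $i$ choose $d,b>0$, and define (suppressing the dependence on $i$)*

$$
a=\frac d{1+d},\quad \Delta=d+b+2\sqrt{ab},\quad p=\frac{\sqrt a}{\sqrt a+\sqrt b},\quad q=1-p,\quad r=dp,\quad\kappa=\frac{r^2}{1-r^2}.
$$

*If $r<1$ for every $i$, then $H(U)\ge\sum_iT_i$, where*

$$
\begin{aligned}
T_i={}&\frac12\log\frac\Delta{ab}+\frac\kappa d\log\frac{v_i}a+\kappa\log\frac{\tilde\alpha_i}{\sqrt a}-(q-\kappa p)\log\frac{\alpha_i}{\sqrt a}\\
&-(p-\kappa q)\log\frac{\beta_i}{\sqrt b}-\frac\kappa{2a\Delta}\big(D_i+2\sqrt{v_iw_i}-\Delta\big).
\end{aligned} \tag{19}
$$

*Proof.* Given $U$, couple $-X$ and $Y$ by Lemma 1(a). Their sum $Z'$ satisfies

$$
\sigma_i(Z'|U)\ge\alpha_i+\beta_i,\qquad\mathbb E[Z'|U]=W,\qquad\mathbb EZ_i'^2\le D_i+2\sqrt{v_iw_i}.
$$

Next, given $U$, couple a copy $X''$ of $X$ to $Z'$ by Lemma 1(b), with the chosen values of $r$. Then $X''\sim\mathcal N(0,I)$ and

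$$
\mathbb EX_i''Z_i'\ge v_i+r\tilde\alpha_i(\alpha_i+\beta_i).
$$

Put $c=d/\Delta$ and $e_i=\mathbb E(X_i''-cZ_i')^2$. The chain rule and the Gaussian maximum-entropy bound give

$$
I(Z';U)\ge I(Z';X'')-I(Z';X''|U)\ge\frac12\sum_i\log\frac{1-r^2}{e_i}.
$$

Since $h(Z')=h(Z'|U)+I(Z';U)$, Lemma 2 yields

$$
H(U)\ge\sum_i\Big[\log\Big(\frac1{\alpha_i}+\frac1{\beta_i}\Big)+\frac12\log\frac{1-r^2}{e_i}\Big]. \tag{20}
$$

It remains to bound each term. Let $\nu=\sqrt a+\sqrt b$, $x=\alpha_i/\sqrt a$, $\tilde x=\tilde\alpha_i/\sqrt a$ and $y=\beta_i/\sqrt b$. The definitions imply

$$
r\nu\sqrt a=ad,\qquad a+ad=d,\qquad e_0:=1-2cd+c^2\Delta=\frac{\nu^2(1-r^2)}\Delta,\qquad\frac c{e_0}=\frac\kappa{ad}.
$$

By concavity of the logarithm,

$$
\log\Big(\frac1{\alpha_i}+\frac1{\beta_i}\Big)=\log\frac\nu{\sqrt{ab}}+\log\Big(\frac qx+\frac py\Big)\ge\log\frac\nu{\sqrt{ab}}-q\log x-p\log y .
$$

Similarly, $\tilde x(px+qy)\ge1+\log\tilde x+p\log x+q\log y$ and $v_i\ge a+a\log(v_i/a)$. Hence

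$$
e_i-e_0\le-2ca\Big[\log\frac{v_i}a+d(\log\tilde x+p\log x+q\log y)\Big]+c^2\big(D_i+2\sqrt{v_iw_i}-\Delta\big).
$$

Insert these bounds in (20), using $\log e_i\le\log e_0+(e_i-e_0)/e_0$. The result is (19). ∎

We will use the choice $d=t$, $b=t(1+t)$. It is the split $d^\star$ for $P=1$ and distortion $t(t+2)$, and it gives

$$
\sqrt{ab}=t,\quad\Delta=t(t+4),\quad p=\frac1{2+t},\quad\kappa=\frac{t^2}{4(1+t)},\quad\frac\kappa{2a\Delta}=\frac1{8(t+4)},
$$

$$
p-\kappa q=\frac{2-t}4=-\Big(\frac{2\kappa}t+\kappa-q+\kappa p\Big). \tag{21}
$$

**Theorem 2.** *(i) For a zero-mean stationary Gaussian source with $0<S_{\min}\le S(\omega)\le S_{\max}<\infty$, formula (2) holds whenever $\theta\le36S_{\min}$. This includes all $0<D\le8S_{\min}$.*

*(ii) For a white Gaussian source of variance $P$, every $0<D\le P$ and every $R_0\ge0$,*

$$
R^{\rm ind}(D,R_0)=\Phi(P/D,R_0).
$$

*Both expressions are upper bounds for all $D>0$.*

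*Proof. Achievability.* Part (ii) follows from Theorem 1, the law of large numbers and the growth bound (9).

For (i), apply the Karhunen–Loève transform. The eigenvalues $\lambda_i$ lie in $[S_{\min},S_{\max}]$. Divide this interval into finitely many short pieces and group the coordinates accordingly, padding with zeros any group too short for Theorem 1. Encode a group with eigenvalues near $\lambda$ at distortion $\lambda t(t+2)$, where $t(t+1)(t+4)=\theta/\lambda$. Its rate per coordinate is close to $\frac12\log(1+4/t)$. By Szegő's theorem [18], the total rate and distortion approach those in (2). Using a slightly smaller $\theta$ ensures that the distortion constraint is met.

*Converse for (i).* Apply the same transform to $X$ and $Y$, and divide coordinate $i$ by $\sqrt{\lambda_i}$. The source becomes $\mathcal N(0,I)$ and the distortion constraint becomes $\sum\lambda_iD_i\le nD$.

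Use Lemma 3 with the choice (21), where $t_i(t_i+1)(t_i+4)=\theta/\lambda_i$. Since $\theta\le36S_{\min}$, we have $t_i\le2$. Thus, in every coordinate,

$$
\kappa\le\tfrac13\le q-\kappa p,\qquad p-\kappa q\ge0 .
$$

Because $\alpha_i,\tilde\alpha_i\le\sqrt{v_i}$, it follows that

$$
\sum_i\Big[\kappa\log\frac{\tilde\alpha_i}{\sqrt{v_i}}-(q-\kappa p)\log\frac{\alpha_i}{\sqrt{v_i}}\Big]\ge\frac13\sum_i\log\frac{\tilde\alpha_i}{\alpha_i}=0 .
$$

We may therefore replace $\alpha_i$ and $\tilde\alpha_i$ by $\sqrt{v_i}$, and $\beta_i$ by $\sqrt{w_i}$, without increasing $\sum T_i$. By (21), the $i$-th term becomes, with $t=t_i$,

$$
\frac12\log\Big(1+\frac4t\Big)-\frac{2-t}4\log\frac{\sqrt{v_iw_i}}t-\frac{D_i+2\sqrt{v_iw_i}-t(t+4)}{8(t+4)}.
$$

Let $\delta_i=D_i-t(t+2)$. By (18) and concavity of the square root, $\sqrt{v_iw_i}\le t+\delta_i/(2+2t)$. The two subtracted terms thus total at most

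$$
\frac{\delta_i}{1+t}\Big[\frac{2-t}{8t}+\frac{2+t}{8(t+4)}\Big]=\frac{\delta_i}{t(t+1)(t+4)}=\frac{\lambda_i\delta_i}\theta .
$$

Consequently,

$$
H(U)\ge\frac12\sum_i\log\Big(1+\frac4{t_i}\Big)-\frac1\theta\Big(nD-\sum_i\lambda_it_i(t_i+2)\Big).
$$

Dividing by $n$ and using (15) and Szegő's theorem proves (2).

The distortion in (2) increases with $\theta$. At $\theta=36S_{\min}$ its integrand is $\theta(t+2)/((t+1)(t+4))\ge2\theta/9=8S_{\min}$. This gives the stated range of $D$.

*Converse for (ii).* Take $P=1$. Let $\alpha=\sigma(X|U)$ and $\beta=\sigma(Y|U)$, and let $\bar v,\bar w$ be the arithmetic means of the $v_i$ and the $w_i$. Set

$$
d_0=\frac{\alpha^2}{1-\alpha^2}\ \le\ d_1=\frac{\bar v}{1-\bar v}.
$$

By (18) and convexity, $0<\bar w\le D-d_1$. Choose $d=\max\{d_0,d^\star\}$ and $b=D-d$ in every coordinate. From (15),

$$
R\ge-\log\alpha=R_1(d_0)\ge R_1(d).
$$

Either $d=d^\star$ or $d^\star<d\le d_1$. In both cases the unimodality of the product in (6) gives $\bar v\bar w\le ab$. Hence $\alpha\beta\le\sqrt{ab}$, and the average of $D_i+2\sqrt{v_iw_i}$ is at most $\Delta$. Since $d<1$, we have $r<p$, and so $p-\kappa q=(p-r^2)/(1-r^2)\ge0$. Lemma 3 and $v_i\ge\alpha_i^2$ now give

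$$
R+R_0\ge R_2(d)+\Big(\frac{2\kappa}d+\kappa-q+\kappa p\Big)\log\frac\alpha{\sqrt a}-(p-\kappa q)\log\frac\beta{\sqrt b}.
$$

If $d=d_0$, then $\alpha=\sqrt a$. If $d=d^\star$, then (21) applies. In either case the last two terms sum to $-(p-\kappa q)\log(\alpha\beta/\sqrt{ab})\ge0$. Thus $R\ge\max\{R_1(d),R_2(d)-R_0\}\ge\Phi(1/D,R_0)$. ∎

### C. A Lower Bound for All Distortions

At large distortions the coefficient $p-\kappa q$ becomes negative, and the preceding argument fails. The following weaker bound needs no restriction on $D$.

**Theorem 3.** *For a white Gaussian source of variance $P$ and all $D>0$, with $a,b$ as in (6),*

$$
R^{\rm ind}(D,R_0)\ge\min_{0<d<D}\max\Big\{R_1(d),\ \frac12\log\frac{PD}{ab}-R_0\Big\}.
$$

*In particular, $R^{\rm ind}(D,0)\ge\frac12\log\frac{1+\rho}{1-\rho}$, and $R^{\rm ind}(D,R_0)>R^\perp(D)$ for every finite $R_0$.*

*Proof.* Take $P=1$, keep $\alpha$, $\beta$ and $m$ as above, and let $\zeta=\sigma(Z)\le\sqrt D$. By Brenier's theorem [19], there is a convex function $\phi$ such that $G=\nabla\phi(Z)\sim\mathcal N(0,I)$. Data processing and the conditional entropy power inequality give

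$$
\sigma(G|U,Y)\ge\frac{\sigma(Z|U,Y)}\zeta=\frac\alpha\zeta,\qquad\sigma(G|U)^2\ge\frac{\sigma(Z|U)^2}{\zeta^2}\ge\frac{\alpha^2+\beta^2}{\zeta^2}.
$$

Given $(U,Y)$, the pair $(Z,G)$ still lies on the graph of $\nabla\phi$. It therefore maximizes the expected inner product among all couplings of its conditional marginals [19]. Moreover, $Z-\mathbb E[Z|U,Y]=m-X$. Lemma 1(b) with all $r_i=1$, and Jensen's inequality, give

$$
\mathbb E\langle m-X,G\rangle\ge n\alpha^2/\zeta .
$$

Since $G$ is independent of $X$, the left-hand side equals $\mathbb E\langle m,\mathbb E[G|U]\rangle$. By Cauchy–Schwarz it is at most $n\sqrt{(1-\alpha^2)(1-\sigma(G|U)^2)}$. Rearranging, we obtain $\zeta^2\ge\beta^2+d$ with $d=\alpha^2/(1-\alpha^2)$.

For this $d$ we have $a=\alpha^2$ and $R\ge R_1(d)$. Lemma 2 with $Z'=Z$ gives

$$
R+R_0\ge\log\frac\zeta{\alpha\beta}\ge\frac12\log\frac{\zeta^2}{a(\zeta^2-d)}\ge\frac12\log\frac D{ab}.
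$$

For $R_0=0$ the minimizing $d$ is $d^\star$. For any finite $R_0$ the minimum is attained at some $d<D$, where $R_1(d)>\frac12\log(1+P/D)=R^\perp(D)$. ∎

**Remark 2.** For prescribed Gaussian noise, the insufficiency of every finite $R_0$ was shown in [11]. For white sources with $R_0=0$, the range left open by Theorem 2 is $D>8P$. There the bound of Theorem 3 differs from (3) by less than $\frac12\log_2\frac32<0.3$ bit.

## V. Causal Transform Coding with Limited Dither

The error law in Theorem 1 is the same for every input. The quantizer can therefore replace the Gaussian channel in the error-feedback transform coder of [2, Sec. IV]. As in [2], we process many sources in parallel.

For a positive definite $L\times L$ matrix $\boldsymbol K_X$, the vector form of (1) is [1]

$$
R_L^\perp(D)=\frac1{2L}\log\frac{|\boldsymbol K_X+\boldsymbol K_Z|}{|\boldsymbol K_Z|},\qquad\boldsymbol K_Z=\tfrac12\Big(\sqrt{\boldsymbol K_X^2+\mu\boldsymbol K_X}-\boldsymbol K_X\Big),\qquad\operatorname{tr}\boldsymbol K_Z=LD.
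$$

**Theorem 4.** *Fix $D>0$, $R_0\ge0$ and $\varepsilon>0$. Consider $n$ sources of length $L$, with an arbitrary joint law, each having second-moment matrix $\boldsymbol K_X$. For all large $n$ there is a $(D,R_0)$-admissible coder of rate at most*

$$
R_L^\perp(D)+\Lambda(R_0)+\varepsilon .
$$

*It reconstructs the $k$-th samples before any later sample is read, and it uses the same prefix code at every step.*

*Proof.* We use the matrices of [2]. Let $\boldsymbol K_Z=\boldsymbol C\boldsymbol C^T$ be the Cholesky factorization. Choose a strictly lower triangular $\boldsymbol F$ such that, with $\boldsymbol A=(\boldsymbol I-\boldsymbol F)\boldsymbol C^{-1}$,

$$
\boldsymbol A(\boldsymbol K_X+\boldsymbol K_Z)\boldsymbol A^T=\operatorname{diag}(1+s_1,\dots,1+s_L).
$$

Such an $\boldsymbol F$ is given by the triangular factorization of $\boldsymbol C^{-1}\boldsymbol K_X\boldsymbol C^{-T}+\boldsymbol I$. Taking determinants gives $\frac12\sum_k\log(1+s_k)=LR_L^\perp(D)$.

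For each source, form

$$
V=\boldsymbol AX-\boldsymbol FE,\qquad \hat V=V+E,\qquad Y=\boldsymbol A^{-1}\hat V=X+\boldsymbol CE,
$$

where $E$ is the quantization error. At step $k$, the $n$ values of $V_k$ are quantized together by the coder of Theorem 1, with unit distortion and a fresh seed. All these operations are causal.

Given the sources and all earlier errors, the error vector at step $k$ has a fixed law with zero mean and identity covariance. The error vectors are therefore i.i.d. and independent of the sources. Each reconstruction error has covariance $\boldsymbol K_Z$, and $\mathbb EV_k^2=s_k$.

Let $\varepsilon'$ be the tolerance used in Theorem 1. By (9) and Jensen's inequality, step $k$ has expected length at most

$$
n\big[\tfrac12\log(1+s_k)+\Lambda(R_0)+\varepsilon'(1+s_k)\big].
$$

Summing over $k$ and taking $\varepsilon'$ small completes the proof. ∎

**Remark 3.** A single zero-mean stationary source with a bounded PSD, Gaussian or not, can be cut into $n$ consecutive blocks of length $L$, at the price of causality. Leftover samples have bounded cost, by Theorem 1 in a fixed dimension. Letting $L\to\infty$ gives, for every $D>0$,

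$$
R^{\rm ind}(D,R_0)\le R^\perp(D)+\Lambda(R_0), \tag{22}
$$

where $R^\perp(D)$ is (1) evaluated at the PSD of the source.

## VI. Rate Loss for General Sources

We now show that $\Lambda(R_0)$ cannot be reduced in any dimension, and we find the largest loss with respect to Shannon's RDF.

**Theorem 5.** *(i) If $X\in\mathbb R^n$ has finite second moment and finite entropy, every $(D,R_0)$-admissible coder has rate*

$$
R\ge\tfrac1nh(X)-\tfrac12\log(2\pi eD)+\Lambda(R_0).
$$

*(ii) For every stationary ergodic source with finite variance and finite differential entropy rate,*

$$
\lim_{D\to0}\big[R^{\rm ind}(D,R_0)-R(D)\big]=\Lambda(R_0).
$$

*(iii) The maximum of $R^{\rm ind}(D,R_0)-R(D)$, over all $D>0$ and all stationary ergodic sources of finite variance, is $\Phi(1,R_0)$. In particular, without shared dither it is $\frac12\log(5+4\sqrt2)$.*

*Proof.* For (i), let $\alpha=\sigma(X|U)$ and $\beta=\sigma(Y|U)$. Conditional independence gives $\alpha^2+\beta^2\le D$. Lemma 1(a) and superadditivity of the geometric mean give a coupling with $\sigma(Z')\ge\sigma(Z'|U)\ge\alpha+\beta$. Hence (15) and Lemma 2 yield

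$$
R\ge\log\frac{\sigma(X)}\alpha,\qquad R+R_0\ge\log\sigma(X)+\log\Big(\frac1\alpha+\frac1\beta\Big).
$$

Taking $d=\alpha^2$ in (8) proves (i).

We next show that, for every stationary ergodic source of finite variance and every $s>0$,

$$
R^{\rm ind}(D,R_0)\le R(sD)+\Phi(s,R_0). \tag{23}
$$

The source coding theorem [20] provides a block code of some length $k$, with rate at most $R(sD)+\varepsilon$ and distortion below $(s+\varepsilon)D$. Apply it along $n$ samples at the best of the $k$ offsets, reconstructing leftover samples as zero. Allow the all-zero reconstruction as one more option, and call the result $\hat X$.

Put $s_n=\|X-\hat X\|^2/(nD)$. The ergodic theorem, applied to the average over the offsets, shows that $\Pr\{s_n>s+\varepsilon\}\to0$. The variables $s_n\le\|X\|^2/(nD)$ are uniformly integrable.

Now encode $X-\hat X$ with the coder of Theorem 1, and add $\hat X$ to its output. The overall error has the same law for every value of $X$, so the combined coder is admissible. By (9) and monotonicity,

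$$
\limsup_n\mathbb E\,\Phi(s_n,R_0)\le\Phi(s+\varepsilon,R_0).
$$

Letting $\varepsilon\to0$ proves (23).

For (ii), let $\bar h$ be the differential entropy rate. Under the stated assumptions, $R(D)=\bar h-\frac12\log(2\pi eD)+o(1)$ as $D\to0$ [21]. Part (i) therefore bounds the lower limit of the loss by $\Lambda(R_0)$. By (23) and (9), the upper limit is at most $\frac12\log(1+1/s)+\Lambda(R_0)$. Let $s\to\infty$.

For (iii), take $s=1$ in (23). Equality holds for a white Gaussian source of variance $D$, by Theorem 2(ii) and $R(D)=0$. The value at $R_0=0$ is (3) with $\rho=1/\sqrt2$. ∎

For a Gaussian source as in Theorem 2(i), we have $R(D)\le R^\perp(D)\le\frac1{4\pi}\int\log(1+S/D)\,d\omega$. Hence $R^\perp(D)-R(D)\to0$ as $D\to0$, and the constant in (22) is the best possible for every $R_0$.

## VII. Conclusions

A quantizer can act exactly as an additive noise channel without any shared dither. For stationary ergodic sources of finite variance, the price over Shannon's RDF is $1.707$ bit/sample in the worst case. If the differential entropy rate is finite, it is $3/2$ bit/sample at high resolution. We have found how both values fall with the dither rate, and shown that the loss relative to $R^\perp(D)$ is at most $\Lambda(R_0)$ even under causal coding of parallel sources.

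For Gaussian sources, the RDF itself is determined in the ranges of Theorem 2. Whether the same formulas hold at larger distortions remains open. Our codebooks are random and exponentially large, and we have not addressed efficient constructions.

## References

[1] M. S. Derpich, J. Østergaard, and G. C. Goodwin, "The quadratic Gaussian rate-distortion function for source uncorrelated distortions," *Proc. Data Compression Conf.*, 2008; arXiv:0801.1703.

[2] M. S. Derpich, J. Østergaard, and D. E. Quevedo, "Achieving the quadratic Gaussian rate-distortion function for source uncorrelated distortions," arXiv:0801.1718, 2008.

[3] E. Akyol and K. Rose, "On constrained randomized quantization," arXiv:1206.2974, 2012.

[4] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] R. A. Wannamaker, S. P. Lipshitz, J. Vanderkooy, and J. N. Wright, "A theory of nonsubtractive dither," *IEEE Trans. Signal Process.*, vol. 48, 2000.

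[6] J. Ziv, "On universal quantization," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[7] R. Zamir and M. Feder, "On universal quantization by randomized uniform/lattice quantizers," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[8] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] G. R. Kumar, C. T. Li, and A. El Gamal, "Exact common information," *Proc. IEEE ISIT*, 2014.

[10] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] L. Yu and V. Y. F. Tan, "Exact channel synthesis," *IEEE Trans. Inf. Theory*, vol. 66, 2020; arXiv:1810.13246.

[12] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[13] C. T. Li and A. El Gamal, "A universal coding scheme for remote generation of continuous random variables," arXiv:1603.05238, 2016.

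[14] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, vol. 4, 1957.

[15] E. Aras and T. A. Courtade, "Entropy inequalities and Gaussian comparisons," arXiv:2206.14182, 2022.

[16] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[17] O. Rioul, "Yet another proof of the entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[18] R. M. Gray, "Toeplitz and circulant matrices: A review," *Found. Trends Commun. Inf. Theory*, vol. 2, 2006.

[19] C. Villani, *Topics in Optimal Transportation*. AMS, 2003, Ch. 2.

[20] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968, Sec. 9.8.

[21] T. Linder and R. Zamir, "On the asymptotic tightness of the Shannon lower bound," *IEEE Trans. Inf. Theory*, vol. 40, 1994.
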